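# A Finite-Dimensional Proof of the Saddle-Point Theorem in Robust Mechanism Design

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this note, we give a short proof of the general minimax theorem of Balseiro, Kim and Russo (2019, Theorem EC.1), which states that the single-round minimax regret problem has a saddle point. In Section 2, we prove the full theorem by minimizing a sum of squares in Euclidean space. The proof needs no topology on probability measures, no maximum theorem, and no minimax or separation theorem. Section 3 gives two extensions: a tight bound on the number of outcomes that an optimal mechanism needs, and a version for arbitrary shock spaces. Finally, Section 4 compares the proof with earlier ones and credits the ideas it uses.

## 2 The Single-Round Saddle-Point Theorem

An agent privately observes a shock $\theta\in\Theta$, and a principal chooses an outcome $\omega\in\Omega$. The principal's utility $u(\theta,\omega)$ and the agent's utility $v(\theta,\omega)$ are real-valued. A no-interaction outcome $\emptyset\in\Omega$ has $v(\theta,\emptyset)=0$ for all $\theta$. The hypotheses are those of Balseiro et al. (2019, Assumption EC.1).

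**Assumption 1.**

(i) *$\Theta$ is finite, and $\Omega$ is a compact subset of $\mathbb R^m$.*

(ii) *Each function $u(\theta,\cdot)$ is upper semi-continuous.*

(iii) *Each function $v(\theta,\cdot)$ is continuous.*

For a lottery $G\in\Delta(\Omega)$, that is, a Borel probability measure on $\Omega$, we write $u(\theta,G)$ and $v(\theta,G)$ for the expected utilities. A direct mechanism $S$ assigns a lottery $S_\theta$ to each report $\theta$. It is *finitely supported* if every $S_\theta$ is. Let $\hat{\mathcal S}$ be the set of all mechanisms that are incentive compatible and individually rational:

$$v(\theta,S_\theta)\ge v(\theta,S_{\theta'})\quad\forall\theta,\theta'\in\Theta, \tag{IC}$$

$$v(\theta,S_\theta)\ge 0\quad\forall\theta\in\Theta. \tag{IR}$$

The full-information benchmark, denoted $\mathrm{OPT}(\theta,1)$ by Balseiro et al., is

$$b(\theta)=\sup\{u(\theta,G): G\in\Delta(\Omega),\ v(\theta,G)\ge0\}.$$

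It is finite because it lies between $u(\theta,\emptyset)$ and $\max_\omega u(\theta,\omega)$. The regret of $S$ under a shock distribution $F\in\mathcal F=\Delta(\Theta)$, their $\widehat{\mathrm{Regret}}(S,F)$, is

$$R(S,F)=\mathbb E_{\theta\sim F}\big[b(\theta)-u(\theta,S_\theta)\big].$$

Since $u$ need not be bounded below, we allow $R(S,F)=+\infty$.

**Theorem 1.** *Under Assumption 1,*

$$\min_{S\in\hat{\mathcal S}}\ \max_{F\in\mathcal F}R(S,F)=\max_{F\in\mathcal F}\ \min_{S\in\hat{\mathcal S}}R(S,F),$$

*and every minimum and maximum is attained. The common value is $R(S^*,F^*)$ for some $S^*\in\hat{\mathcal S}$ and $F^*\in\mathcal F$ satisfying*

$$R(S^*,F)\le R(S^*,F^*)\le R(S,F^*)\qquad\forall S\in\hat{\mathcal S},\ F\in\mathcal F.$$

*In addition, $S^*$ can be taken to be finitely supported.*

This is Theorem EC.1 together with the finite-support conclusion, which comes out of the proof. We use two standard facts. First, a lower semi-continuous function on a non-empty compact set attains its minimum (Weierstrass). Second, every point in the convex hull of a subset of $\mathbb R^d$ is a convex combination of at most $d+1$ points of that subset (Carathéodory).

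### 2.1 Proof of Theorem 1

Let $\varphi(F)=\inf_{S\in\hat{\mathcal S}}R(S,F)$. This number is finite: it is nonnegative by (IR), and the mechanism that always chooses $\emptyset$ is feasible and has finite regret. The theorem will follow from one claim.

**Claim.** *Let $F_1,\dots,F_k\in\mathcal F$ and $c\in\mathbb R$. If $\varphi\le c$ on the convex hull of $F_1,\dots,F_k$, then some finitely supported $S\in\hat{\mathcal S}$ has $R(S,F_i)\le c$ for all $i$.*

We treat the regret bounds, (IC) and (IR) as a single list of inequalities. Step 1 finds a mixture of deterministic mechanisms that violates them as little as possible. Step 2 shows that it does not violate them at all, which proves the Claim. Step 3 deduces the theorem.

**Step 1.** Let $X=\Omega^\Theta$ be the compact set of all deterministic mechanisms, whether or not they satisfy (IC) and (IR). For $x\in X$, let $g(x)\in\mathbb R^d$ have the coordinates

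$$R(x,F_i)-c\quad(1\le i\le k),\qquad v(\theta,x_{\theta'})-v(\theta,x_\theta)\quad(\theta\ne\theta'),\qquad -v(\theta,x_\theta)\quad(\theta\in\Theta).$$

Each is real-valued and lower semi-continuous in $x$. Let $C$ be the convex hull of $g(X)$. If a point $\sum_jp_j\,g(x^j)$ of $C$ has no positive coordinate, then the mechanism that runs $x^j$ with probability $p_j$ proves the Claim.

Write $y^+$ for the coordinatewise positive part of $y$. We check that $\|y^+\|^2$ has a minimizer on $C$. By Carathéodory's theorem, $C$ consists of the points $y=\sum_{j=0}^dp_j\,g(x^j)$, where $(p,x^0,\dots,x^d)$ ranges over the compact product of a simplex and $X^{d+1}$. Since $p_j\ge0$, each coordinate of $y$ is lower semi-continuous in these parameters. So is $\|y^+\|^2$, because $s\mapsto(s^+)^2$ is continuous and non-decreasing. Hence a minimizer $y\in C$ exists. Put $w=y^+$.

**Step 2.** We show that $w=0$. For each $x\in X$, the segment from $y$ to $g(x)$ lies in $C$. The objective has gradient $2w$ at $y$, so minimality gives $w\cdot(g(x)-y)\ge0$. As $w\cdot y=\|w\|^2$,

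$$\|w\|^2\le w\cdot g(x)\qquad\forall x\in X. \tag{1}$$

Let $a=w_1+\dots+w_k$ and $F=\sum_{i=1}^k(w_i/a)F_i$, taking $F=F_1$ if $a=0$. The first $k$ terms of $w\cdot g(x)$ add up to $a\,(R(x,F)-c)$.

Now take any $S\in\hat{\mathcal S}$ with $R(S,F)<\infty$. Draw $x_\theta\sim S_\theta$ independently for each $\theta$, and take expectations in (1). The terms after the first $k$ have nonpositive expectations by (IC) and (IR), so $\|w\|^2\le a\,(R(S,F)-c)$. Taking the infimum over $S$ gives

$$\|w\|^2\le a\,(\varphi(F)-c)\le0.$$

Thus $w=0$, and the Claim holds.

**Step 3.** Apply the Claim to a single distribution $F$ with $c=\varphi(F)$. It shows that the infimum defining $\varphi(F)$ is attained by a finitely supported mechanism. For such mechanisms, $R(S,\cdot)$ is real-valued and linear on the simplex $\mathcal F$. So $\varphi$ is an infimum of continuous functions and is upper semi-continuous. Let $F^*$ maximize it, and put $c^*=\varphi(F^*)$.

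Apply the Claim again, to all the point masses with $c=c^*$. It gives a finitely supported $S^*\in\hat{\mathcal S}$ whose regret is at most $c^*$ at every point mass, and hence at every distribution. Therefore,

$$R(S^*,F)\le c^*=\varphi(F^*)\le R(S,F^*)\qquad\forall S\in\hat{\mathcal S},\ F\in\mathcal F. \tag{2}$$

Taking $(S,F)=(S^*,F^*)$ shows that $R(S^*,F^*)=c^*$, so (2) is the saddle-point inequality. Finally, $\max_FR(S,F)$ is attained at a point mass. By (2), it is at least $c^*$ for every $S\in\hat{\mathcal S}$, with equality at $S^*$. Both sides of the minimax identity thus equal $c^*$. $\square$

## 3 Extensions

We first bound the size of the optimal lotteries and then allow infinitely many shocks. Neither result is needed for Theorem 1.

### 3.1 The Number of Outcomes

**Proposition 2.** *Suppose Assumption 1 holds and $|\Theta|=n$. The mechanism $S^*$ in Theorem 1 can be chosen so that each $S^*_\theta$ uses at most $n+1$ outcomes. This bound is tight for every $n$.*

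The bound does not depend on the dimension of the outcome space. Its proof is in Appendix A.1.

### 3.2 Arbitrary Shock Spaces

Balseiro et al. (2019, Section EC.2.2) also state an asymmetric theorem, in which $\Theta$ is arbitrary and a worst-case distribution need not exist. We derive it from Theorem 1 under their hypotheses and an explicit measurability condition, part (iii) below.

**Assumption 2.**

(i) *$\Theta$ is a topological space, and $\Omega$ is a compact metric space.*

(ii) *$u$ is bounded and upper semi-continuous in $\omega$, and $v$ is continuous in $\omega$.*

(iii) *The functions $\theta\mapsto v(\theta,\omega)$ and $\theta\mapsto\max_{\omega'\in K}u(\theta,\omega')$ are Borel for each $\omega\in\Omega$ and each non-empty closed $K\subseteq\Omega$.*

The condition on $u$ in part (iii) holds if $u$ is jointly upper semi-continuous, or if it is Borel in $\theta$ and continuous in $\omega$. Appendix A.3 shows that part (iii) cannot simply be dropped. In this setting, $\mathcal F$ consists of all Borel distributions, and mechanisms in $\hat{\mathcal S}$ must be Borel maps from $\Theta$ to $\Delta(\Omega)$ with the weak* topology.

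**Theorem 3.** *Under Assumption 2,*

$$\min_{S\in\hat{\mathcal S}}\ \sup_{F\in\mathcal F}R(S,F)=\sup_{F\in\mathcal F}\ \min_{S\in\hat{\mathcal S}}R(S,F),$$

*and the minima are attained.*

The argument of Balseiro et al. treats the Borel mechanisms as a closed subset of the product space $\Delta(\Omega)^\Theta$. This set is closed under limits of sequences, but it is a dense proper subset when $\Theta=[0,1]$ and $|\Omega|\ge2$. The proof in Appendix A.2 avoids this step by first finding a mechanism and then making it measurable. The issue does not affect their proof for finite $\Theta$.

## 4 Connections to Earlier Proofs

The closest work is the original proof of Balseiro et al. (2019). It puts the weak* topology on lotteries, proves semi-continuity of the utility functionals, and handles the benchmark with Berge's maximum theorem. It then shows that $\hat{\mathcal S}$ is compact and invokes the minimax theorem of Fan (1953).

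The shortest alternative we know omits the Berge step, since the benchmark is linear in $F$. That route still needs weak* compactness, semi-continuity of integrals, closedness of the constraints, and a minimax or separation theorem. Section 2.1 uses none of these. It never takes a limit of measures, and general lotteries enter only when the pointwise inequality (1) is averaged. It also covers mechanisms with infinite regret, for which $R(S,\cdot)$ can fail to be upper semi-continuous.

The ingredients are classical. Proving a minimax theorem through a nearest point of a convex set goes back to von Neumann and Morgenstern (1944), who built on Ville (1938). Representing strategies by payoff vectors, and reducing them to finite mixtures, is the method of $S$-games in Blackwell and Girshick (1954). The squared positive part is the squared distance to the negative orthant, as used by Hart and Mas-Colell (2000) following Blackwell (1956). Steps 1 and 2 in effect prove a theorem of the alternative of the kind in Fan, Glicksberg and Hoffman (1957). Hart and Schmeidler (1989) treat incentive constraints as an opponent's pure strategies in their existence proof for correlated equilibria. Our contribution is to combine these ideas for the present problem, so that one minimization gives feasibility, attainment and the minimax identity.

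The proof of Theorem 3 uses the compact-menu method of Page (1992), and its last step follows Carlier and Zhang (2020). Backhoff-Veraguas, Beissner and Horst (2021) use menus to prove that robustly optimal mechanisms exist in general contract spaces. Hart and Nisan (2026) give an elementary existence proof for a different problem, revenue maximization with several goods and a known distribution.

## A Additional Materials for Section 3

### A.1 Proof of Proposition 2

Start with the finitely supported $S^*$ from Theorem 1. For each $\theta$, maximize $u(\theta,G)$ over lotteries $G$ on the support of $S^*_\theta$, subject to $v(\theta',G)=v(\theta',S^*_\theta)$ for all $\theta'$. This is a feasible, bounded linear program in nonnegative variables with $n+1$ equality constraints, counting total mass. It has an optimal vertex, which has at most $n+1$ positive entries. Replacing each $S^*_\theta$ by such a vertex preserves (IC) and (IR) and does not increase regret. Hence (2) still holds.

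For tightness, let $\Theta=\{1,\dots,n\}$ and $\Omega=\{\emptyset,0,1,\dots,n\}$. With $e_i$ denoting the indicator of outcome $i$, set

$$u(1,\cdot)=e_0,\qquad v(1,\cdot)=e_1-e_0,$$

$$u(j,\cdot)=-(n+1)e_0,\qquad v(j,\cdot)=e_0-e_j\qquad(2\le j\le n).$$

Then $b(1)=1/2$ and $b(j)=0$ for $j\ge2$. Consider the mechanism that gives report $1$ the uniform lottery on $\{0,\dots,n\}$ and gives every other report $\emptyset$. The agent's utility is zero for every shock and report, so this mechanism is feasible. Its worst-case regret is $\frac12-\frac1{n+1}$.

Every minimax mechanism $S$ therefore has $S_1(0)\ge\frac1{n+1}$, and $S_j(0)<\frac1{n+1}$ for $j\ge2$. By (IR), $S_1(1)\ge S_1(0)>0$. By (IC), for $j\ge2$,

$$S_1(0)-S_1(j)\le v(j,S_j)\le S_j(0)<S_1(0),$$

so $S_1(j)>0$. Thus $S_1$ uses at least $n+1$ outcomes. $\square$

### A.2 Proof of Theorem 3

We use Tychonoff's theorem and the following facts from Aliprantis and Border (2006).

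- The space $\Delta(\Omega)$ is compact and metrizable. The integral of a bounded upper semi-continuous function is upper semi-continuous in the measure (Theorems 15.11 and 15.5).
- Let $M$ be a non-empty compact metric space. Call a real function on $\Theta\times M$ a *Carathéodory function* if it is measurable in its first argument and continuous in its second. Such a function is jointly measurable, its maximum over $M$ is measurable in $\theta$, and a maximizer can be selected measurably (Lemma 4.51 and Theorem 18.19).
- The non-empty closed subsets of a compact metric space form a compact space under the Hausdorff metric (Theorem 3.85).

**Step 1.** We check that regret is well-defined. Let $\rho$ be the metric on $\Omega$, and for $k\ge1$ put

$$u_k(\theta,\omega)=\max_{\omega'}\{u(\theta,\omega')-k\rho(\omega,\omega')\}=\sup_{r\in\mathbb Q_{\ge0}}\Big\{\max_{\omega':\,\rho(\omega,\omega')\le r}u(\theta,\omega')-kr\Big\}.$$

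These functions are uniformly bounded, $k$-Lipschitz in $\omega$, and measurable in $\theta$ by Assumption 2(iii). They decrease to $u$ by upper semi-continuity. Consequently, $u_k(\theta,G)$ and $v(\theta,G)$ are Carathéodory functions on $\Theta\times\Delta(\Omega)$, and $u(\theta,G)=\lim_ku_k(\theta,G)$ is jointly measurable.

Maximization over a compact set commutes with decreasing limits of continuous functions. Hence

$$b(\theta)=\lim_{k\to\infty}\ \max_G\big\{u_k(\theta,G)+k\min\{v(\theta,G),0\}\big\},$$

which shows that $b$ is measurable too.

**Step 2.** Let $h:\Theta\to\mathbb R$ be bounded and measurable. Suppose a possibly non-measurable $S$ satisfies (IC), (IR) and $u(\theta,S_\theta)\ge h(\theta)$ for all $\theta$. We construct a measurable mechanism with the same properties.

Let $M$ be the closure of $\{S_\theta:\theta\in\Theta\}$. Then $v(\theta,S_\theta)=\max_{G\in M}v(\theta,G)\ge0$. Let $S'_\theta$ be a measurable maximizer over $M$ of the Carathéodory function

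$$\Psi(\theta,G)=v(\theta,G)-\sum_{k\ge1}2^{-k}\big(h(\theta)-u_k(\theta,G)\big)^+.$$

We have

$$v(\theta,S_\theta)=\Psi(\theta,S_\theta)\le\Psi(\theta,S'_\theta)\le v(\theta,S'_\theta)\le v(\theta,S_\theta),$$

so equality holds throughout. Thus $S'_\theta$ maximizes $v(\theta,\cdot)$ over $M$, which gives (IC) and (IR). Also, every term of the series vanishes at $S'_\theta$, which gives $u(\theta,S'_\theta)\ge h(\theta)$.

**Step 3.** Define $\varphi$ as in Section 2.1, and let $c=\sup_F\varphi(F)$. For a finite non-empty $E\subseteq\Theta$, let $K_E$ be the set of $S\in\Delta(\Omega)^\Theta$ that satisfy (IC) and (IR) on $E$ and have $u(\theta,S_\theta)\ge b(\theta)-c$ on $E$. This set is closed in the product topology.

The proof of Theorem 1 applies unchanged to compact metric $\Omega$, so the game restricted to $E$ has a saddle point $(S^E,F^E)$. Every member of $\hat{\mathcal S}$ restricts to a feasible mechanism on $E$. The value of the restricted game is therefore at most $\varphi(F^E)\le c$, and any extension of $S^E$ to $\Theta$ lies in $K_E$.

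Since $K_{E\cup E'}\subseteq K_E\cap K_{E'}$, Tychonoff's theorem gives a point common to all the $K_E$. Step 2 with $h=b-c$ turns it into an $S^*\in\hat{\mathcal S}$ with $\sup_FR(S^*,F)\le c$. Every $S\in\hat{\mathcal S}$ has $\sup_FR(S,F)\ge c$ by the definition of $c$. So the minimax value is $c$ and is attained.

**Step 4.** It remains to attain $\varphi(F)$ for each $F$. Take a minimizing sequence $S^j\in\hat{\mathcal S}$. After passing to a subsequence, the closures $M_j$ of their ranges converge in the Hausdorff metric to a closed set $M$. Let $h(\theta)=\limsup_ju(\theta,S^j_\theta)$, which is bounded and measurable.

For each $\theta$, choose a further subsequence along which $u(\theta,S^j_\theta)\to h(\theta)$ and $S^j_\theta$ converges. Its limit $S_\theta$ lies in $M$ and satisfies $u(\theta,S_\theta)\ge h(\theta)$ and $v(\theta,S_\theta)\ge0$. Each $G\in M$ is a limit of points $G_j\in M_j$, and $v(\theta,S^j_\theta)\ge v(\theta,G_j)$. Hence $v(\theta,S_\theta)\ge v(\theta,G)$, so $S$ satisfies (IC).

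Step 2 and Fatou's lemma now give $S'\in\hat{\mathcal S}$ with

$$R(S',F)\le\int(b-h)\,\mathrm dF\le\lim_jR(S^j,F)=\varphi(F).\qquad\square$$

### A.3 The Need for a Measurability Condition

Let $\Theta=[0,1]$, $\Omega=\{\emptyset,1,2\}$ and $v\equiv0$. Let $A\subset[0,1]$ be universally measurable but not Borel, such as an analytic non-Borel set. Put

$$u(\theta,1)=\mathbf 1_A(\theta),\qquad u(\theta,2)=1-\mathbf 1_A(\theta),\qquad u(\theta,\emptyset)=0.$$

Parts (i) and (ii) of Assumption 2 hold, $b\equiv1$, and every regret integral exists for the completion of $F$.

For each $F$, the set $A$ agrees almost everywhere with a Borel set. Choosing outcome $1$ on that set and outcome $2$ elsewhere gives $\varphi(F)=0$. On the other hand, a Borel mechanism with regret below $1/2$ at every shock would make $A=\{\theta:S_\theta(1)>1/2\}$ Borel. So the maximin value is $0$, while the minimax value is at least $1/2$.
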